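# Paying Creators for Training Data Can Make Them Poorer: A Characterization of Safe Royalty Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform that needs creators' data but does not pay for it must leave them enough customers to stay in business. Payment removes that need, so it can cost creators more in sales than it brings in royalties. We ask which schemes rule this out when the platform sets one price for all creators' content and pays a fixed royalty rate $\alpha$ on it. In the main model of Luo et al. (2026), a platform that chooses its own AI royalty rate always pays, and creators' total payoff always falls, under both of their division rules. We then allow any number of creators, any tastes, and any AI technology that needs their data, provided all creators participate when unpaid. We consider schemes based on revenues and data attribution scores, with a continuous fund and with retained AI revenue nondecreasing in revenues. Such a scheme, if it shares AI revenue at all, never lowers creators' total payoff if and only if it always pays out at least the fraction $\alpha$. We also characterize the schemes that never hurt a contributor who keeps her share of content sales. At the minimal rate $\alpha$, they must divide the fund by content sales, whenever there are any, and ignore attribution.

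*Keywords:* Generative AI; Training Data; Revenue Sharing; Data Attribution; Robust Regulation

## 1 Introduction

Proposals to compensate creators for AI training must say how much to pay and how to divide it. A common answer to the second question is to measure what each creator's data add to the model. Yet a platform that sells both human and AI content can respond to any scheme by changing prices. Luo et al. (2026) show that compensation leads it to raise the price of creators' content and displace their sales. In their model the royalties more than cover the loss, and both creators gain. We ask what a scheme must look like for creators to be sure of not losing.

We first show that losses are a real possibility in that same model. Without compensation, the platform holds the common content price down to keep the weaker creator in business, and the stronger creator earns a rent at that price. A small royalty lets the platform buy out the weaker creator without paying for the stronger creator's rent. If the platform chooses the rate, it does so at every admissible parameter value, under both equal and quality-weighted division. Dividing the fund by content sales prevents the loss at every rate.

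Our main result dispenses with the functional forms. A regulator fixes a scheme without knowing tastes, costs, or the AI technology. The scheme sets a fund, possibly nonlinear in revenues, and divides it by an arbitrary function of revenues and attribution scores. We require that the fund be continuous, that the platform's retained AI revenue be nondecreasing in revenues, and that the scheme share AI revenue at least sometimes. We compare it with no compensation in every market where all creators participate when unpaid.

Two exact conditions emerge. Creators as a group never lose if and only if the AI royalty rate is always at least the content royalty rate $\alpha$. A contributor who keeps her share of content sales never loses if and only if every contributor always receives at least

$$
(\text{her share of contributors' content sales})\times\frac{\alpha}{1-\alpha}\times(\text{AI revenue the platform keeps}).
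$$

The first condition rules out partial remedies. A scheme that never leaves creators collectively worse off than no compensation must restore their entire pre-AI income, wherever all of them were active before AI. The second limits data attribution. At a flat rate $\beta\ge\alpha$, exactly the fraction $(\beta-\alpha)/[\beta(1-\alpha)]$ of the fund is free to reward the value of data. At $\beta=\alpha$, none of it is. Equal, quality-weighted, and Shapley division fail the second test at every rate below 100%.

We extend the analysis in two directions. We compute the exact worst-case loss at flat rates below $\alpha$, and show that the threshold for equal division is $\alpha/2$ if the market is known to be that of Luo et al. We also show that no scheme in our class protects consumers, or protects every creator regardless of her market share.

### 1.1 Related Work

The closest work is Luo et al. (2026), from which we take the game and the insight that an unpaid creator must be retained through sales. They equate the two royalty rates for parsimony and list separate rates as a topic for future work. We show that their welfare conclusion for creators reverses when the platform picks the rate. We also show that their rate is precisely the lowest one that protects creators as a group in all markets, and that their division rules do not extend this protection to individuals.

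Other studies design compensation for a specified environment. Keinan and Ben-Porat (2025) optimize the share of AI revenue paid to creators who compete for traffic. Chaimanowong (2026) derives payments based on content revenue for a platform that cannot detect AI content. Achim (2026) studies rights that pay each creator her lost revenue, which requires knowing the counterfactual. A separate literature divides revenue by the value of data (Ghorbani and Zou 2019, Wang et al. 2024, Harris et al. 2026). Zhang et al. (2026) find that better attribution benefits creators when demand is exogenous. In our setting even exact attribution can hurt them, because the platform reprices. To our knowledge, no earlier work characterizes the schemes that cannot make creators worse off.

Our method comes from robust contracting. Carroll (2015) shows that a linear contract turns a lower bound on one party's payoff into a lower bound on the other's, and our sufficiency proof uses this idea. Guo and Shmaya (2019) study monopoly regulation without a prior. That a firm attends to marginal rather than inframarginal agents goes back to Spence (1975). Division by sales is the pro-rata rule of music streaming, studied by Alaei et al. (2022) and axiomatized by Bergantiños and Moreno-Ternero (2025). Here it follows from equilibrium pricing, and it divides the revenue of a different product from the one whose sales it counts.

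## 2 Model Setup

We use the game of Luo et al. (2026) with general primitives. The content royalty rate $\alpha\in(0,1)$ is fixed throughout. A *market* consists of the consumers and creators described next.

### 2.1 Consumers

There is a finite set $N$ of at least two creators and a unit mass of consumers with unit demand. A consumer values creator $j$'s content at $v_j$. She values AI trained on the data of $S\subseteq N$ at $w(S)$, net of prompting effort. Valuations are bounded, $w$ is nondecreasing in $S$, and $w(\varnothing)\le0$. Their joint distribution is otherwise arbitrary.

Creators' content has a common price $P\ge0$, and AI content has price $P_{AI}\ge0$. Each consumer picks the available option with the highest value net of price, or an outside option worth zero. Ties favor creators, in a fixed order, then AI, then the outside option. We write $D_j$ and $D_{AI}$ for demands and

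$$
Y_j=PD_j,\qquad Y=\sum_{j\in N}Y_j,\qquad A=P_{AI}D_{AI}
$$

for revenues.

### 2.2 Creators

A creator who exits earns zero and withdraws her content and data. A participant pays a cost $c_j\ge0$. Under *no compensation* (NC), every participant's data are used for training. Under a compensation scheme, each participant chooses whether to contribute, and a contributor receives a payment $T_j$. A participant's income is $V_j=\alpha Y_j+T_j$, and her net payoff is $R_j=V_j-c_j$.

Each contributor also has an *attribution score* $a_j\ge0$, such as her portfolio size or an estimated Shapley share. Scores are part of the description of the market and may depend on the set of contributors.

### 2.3 Platform

Let $S$ be the set of contributors and $Y_S=\sum_{j\in S}Y_j$. A *statement* lists $S$, AI revenue $A$, and $(Y_j,a_j)$ for each $j\in S$. A *scheme* specifies a fund $F(Y_S,A)\in[0,A]$. It divides the fund into payments $T_j\ge0$, $j\in S$, by an arbitrary function of the statement. The platform retains $K=A-F$ and earns

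$$
\pi=(1-\alpha)Y+K(Y_S,A).
$$

Under NC, $K=A$.

**Assumption 1 (Revenue sharing).** *The function $K$ is continuous and nondecreasing in both arguments. Neither $F$ nor $K$ is identically zero.*

The term *scheme* includes this assumption. It covers a *flat rate* $F=\beta A$ with $0<\beta<1$, as well as tiered rates, caps, exemptions, and funds that grow as content revenue falls. We call the flat rate $\beta=\alpha$ *parity*.

### 2.4 Timing and Equilibrium

The platform sets prices, creators then move simultaneously, and consumers choose last. We keep the selection rules of Luo et al. At given prices, consider the creators' pure Nash equilibria in which no indifferent creator exits. If one Pareto dominates the rest, it is the only *allowed play*. Otherwise all of them are allowed. If there are none, any mixed Nash equilibrium is allowed and payoffs are expectations. An *equilibrium* is a subgame-perfect equilibrium with allowed play at all prices.

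A *baseline* is an NC equilibrium in which all creators participate and $Y^{NC}>0$. Under a scheme, creator $j$ *keeps her share* if, with probability one, she contributes, $Y>0$, and $Y_j/Y\ge Y_j^{NC}/Y^{NC}$.

**Definition (Safety).** *A scheme is **collectively safe** if $\sum_jR_j\ge\sum_jR_j^{NC}$ for every market, every baseline, and every equilibrium under the scheme. It is **share-safe** if, in all these cases, $R_j\ge R_j^{NC}$ for every creator who keeps her share.*

A *Hotelling market* is the main specification of Luo et al. Creators $L$ and $H$ have qualities $0<q_L<q_H<1$ and costs $c_j=\phi q_j$. Let

$$
t=q_H+q_L,\qquad \Delta=q_H-q_L,\qquad z=q^{\mathrm{base}}+t/2,
$$

where $q^{\mathrm{base}}\in[0,1]$. A consumer at $x$, uniform on $[0,1]$, has $v_L=q_L-x$, $v_H=q_H-(1-x)$, and

$$
w(N)=z,\quad w(\{L\})=z-\tfrac{q_H}{2}-x,\quad w(\{H\})=z-\tfrac{q_L}{2}-(1-x),\quad w(\varnothing)=q^{\mathrm{base}}-1.
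$$

The parameters satisfy $q_H/q_L<1+\sqrt2$ and $0<\phi\le\phi^B\equiv\alpha(3q_L-q_H)t/(16q_L)$.

## 3 Main Analysis

We begin with Hotelling markets, where we show how compensation backfires and how division by sales prevents it. We then characterize the safe schemes across all markets.

### 3.1 Benchmark: No Compensation

**Lemma 1 (Luo et al. 2026, Proposition 2 and Lemma B.7).** *In a Hotelling market under NC, both creators participate, the AI sells at $P_{AI}=z$, and $D_j=q_j-P^{NC}$, where*

$$
P^{NC}=\tfrac12\Bigl(q_L+\sqrt{q_L^2-4\phi q_L/\alpha}\Bigr)\in[t/4,\,q_L).
$$

*Net payoffs are $R_L^{NC}=0$ and $R_H^{NC}=\alpha\Delta(P^{NC})^2/q_L$.*

The platform would like a higher content price, but $L$ would then leave with her data. Since the price is common, $L$'s participation constraint protects $H$'s rent.

### 3.2 When the Platform Chooses the Rate

Suppose the fund is $\beta A$. When both creators contribute, $L$ receives a fixed fraction $\lambda$ of it, and a sole contributor receives all of it. Equal division is $\lambda=1/2$, and quality weighting is $\lambda=q_L/t$.

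**Proposition 1 (Voluntary compensation backfires).** *Consider a Hotelling market with $\lambda\in[q_L/t,1/2]$, and let the platform choose $\beta\in[0,1]$ along with prices. An equilibrium exists. In every equilibrium both creators contribute, $\beta>0$, $P_{AI}=z$, and:*

1. ***Platform.*** *Profit is strictly higher than under NC.*
2. ***Consumers.*** *$L$ sells nothing, and consumer surplus is strictly lower than under NC.*
3. ***Creators.*** *$R_L+R_H<R_H^{NC}$. Thus both $H$'s payoff and creators' total payoff strictly fall.*
4. ***Full extraction.*** *If $\lambda=q_L/t$ and $z\ge(1-\alpha)q_H$, both creators' net payoffs and consumer surplus are zero.*

*Proof.* See Appendix B.3.

The platform pays just enough to retain both creators, and nothing obliges it to replace $H$'s rent. Since $z>q_H/\sqrt2$, the condition on $z$ in part 4 holds in every Hotelling market once $\alpha\ge1-1/\sqrt2\approx0.29$.

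Take the running example of Luo et al., with $q_H=0.7$, $q_L=0.4$, $\alpha=0.3$, $\phi=\phi^B/2$, and $q^{\mathrm{base}}=0$. Under quality weighting the platform offers a royalty of 2.6%. The income of $H$, royalty included, falls by 75%.

### 3.3 Dividing the Fund by Sales

Now let contributor $j$ receive $\beta AY_j/Y_S$. In this subsection only, nothing is paid when $Y_S=0$.

**Proposition 2 (Division by sales).** *In a Hotelling market with division by sales at any rate $\beta\in(0,1)$, an equilibrium exists. In every equilibrium both creators contribute and sell content, $R_L\ge R_L^{NC}$, and $R_H>R_H^{NC}$.*

*Proof.* See Appendix B.4.

Both creators now earn the same amount per sale. A higher price costs $L$ a larger fraction of her sales than it costs $H$. Any payment that retains $L$ after a price increase therefore overcompensates $H$.

### 3.4 Safe Schemes

We now allow arbitrary markets and schemes. The first lemma records what the platform can earn by pricing its AI out of the market.

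**Lemma 2 (Profit floor).** *Suppose that, without AI and with all creators participating, some price generates content revenue $Y^0$ and lets every creator cover her cost. Then equilibrium profit under any scheme is at least $(1-\alpha)Y^0$. In particular, it is at least $(1-\alpha)Y^{NC}$ for every baseline.*

*Proof.* See Appendix B.5.

A regulator who sees content revenue $y$ and retained AI revenue $K$ in a pure equilibrium can thus infer that baseline content revenue was at most $y+K/(1-\alpha)$. The next lemma shows that, once someone is being paid, baseline revenue may have been anywhere between $y$ and this bound.

**Lemma 3 (Markets behind a statement).** *Fix a scheme and a statement with at least two contributors. Let its content revenues $Y_j$ sum to $y$, let $T_j$ be its payments, and set*

$$
B=y+\frac{K(y,A)}{1-\alpha}.
$$

*Take numbers $b_j>0$ with sum $b$, and a contributor $k$, such that*

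$$
y<b<B,\qquad Y_k<b_k<Y_k+T_k/\alpha. \tag{1}
$$

*Then there is a market with exactly these creators and scores in which:*

*(a) An NC equilibrium exists, and every NC equilibrium is a baseline with $Y_j^{NC}=b_j$ and $R_k^{NC}=0$. All consumers buy from creators, and consumer surplus is positive if $y>0$.*

*(b) The scheme has an equilibrium in which all creators contribute and the given statement results. AI demand is positive and consumer surplus is zero. If $K$ is strictly increasing in $A$, every equilibrium produces this statement.*

*Proof.* See Appendix B.5.

Creator $k$ plays the role of $L$: her participation constraint holds the price down until the scheme relaxes it. The two lemmas yield our main result.

**Proposition 3 (Safe schemes).** *Consider any scheme satisfying Assumption 1.*

1. ***Size of the fund.*** *It is collectively safe if and only if*
$$
F(y,A)\ge\alpha A\qquad\text{for all }y,A\ge0. \tag{2}
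$$
2. ***Division of the fund.*** *It is share-safe if and only if, at every statement with $Y_S>0$,*
$$
T_j\ \ge\ \frac{Y_j}{Y_S}\cdot\frac{\alpha}{1-\alpha}\,K(Y_S,A)\qquad\text{for all }j\in S. \tag{3}
$$

*Every share-safe scheme is collectively safe.*

*Proof.* See Appendix B.6.

Below parity, the platform keeps more of an AI dollar than of a content dollar. It can then profit from a shift toward AI that lowers creators' income, and the royalty lets it make that shift without losing their data. At or above parity, a shift that raises its profit above the floor also covers creators' loss. Condition (3) directs this cover to the creators who had the sales to lose.

For example, take parity at $\alpha=0.3$ with equal division. Lemma 3 gives a market with baseline content revenues $(1.71,0.19)$. Under the scheme they become $(0.9,0.1)$, and AI revenue is $1$. The first creator has 90% of content sales in both cases, yet her income falls from $0.513$ to $0.42$.

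**Corollary 1 (Implications for design).**

1. ***No partial remedy.*** *A collectively safe scheme gives creators at least the total income they earn in any equilibrium without AI in which all of them participate.*
2. ***Room for attribution.*** *A flat rate $\beta\ge\alpha$ is share-safe exactly when, at statements with $Y_S>0$, it divides the fraction $\alpha(1-\beta)/[\beta(1-\alpha)]$ of the fund by sales and the rest in any nonnegative amounts. At parity, the whole fund must be divided by sales.*
3. ***Rules that ignore sales.*** *No scheme is share-safe if its payments are independent of how $Y_S$ is distributed among contributors. This remains true if scores are required to be the exact Shapley shares of the AI's value to consumers.*

*Proof.* See Appendix B.6.

The compensation regime of Luo et al. is therefore collectively safe in every market, with the smallest fund that achieves this. It is not share-safe under either of their division rules.

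## 4 Extensions

We next ask how much is lost below parity and whether the guarantees can be strengthened.

### 4.1 Rates Below Parity

**Proposition 4 (Rates below parity).** *Consider a flat rate $\beta\in(0,\alpha)$.*

1. ***All markets.*** *Under any division rule, the infimum of $\sum_jV_j/\sum_jV_j^{NC}$ over markets, baselines, and equilibria is*
$$
\frac{\beta(1-\alpha)}{\alpha(1-\beta)}.
$$
2. ***Hotelling markets.*** *Under equal division, creators' total payoff is at least its NC level in every equilibrium of every Hotelling market if and only if $\beta\ge\alpha/2$.*

*Proof.* See Appendix B.7.

With $\alpha=0.3$, a 20% AI royalty can remove about 42% of creators' income, and a 5% royalty about 88%. The guarantee tends to zero with the rate, so a small mandate is not a cautious one. Knowing that the market is a Hotelling market halves the threshold for equal division but does not remove it.

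### 4.2 Stronger Guarantees

**Proposition 5 (Limits of protection).** *For every scheme satisfying Assumption 1:*

1. ***Consumers.*** *Some market has an equilibrium with lower demand for every creator, higher AI demand, and lower consumer surplus than its baseline.*
2. ***Creators.*** *Some market has an equilibrium in which a creator's net payoff is below its baseline level.*

*Proof.* See Appendix B.8.

By part 1, no scheme in our class excludes the displacement found by Luo et al. By part 2, the share condition in the definition of share-safety cannot simply be dropped.

## 5 Conclusion

Payment for training data replaces the protection that creators enjoy when the platform can retain them only through sales. Among the schemes we study, that replacement is always adequate for creators as a group exactly when the AI royalty rate is at least the content royalty rate. To protect each contributor who keeps her market share, a specified part of the fund must also follow sales. Only the remainder can reward the value of data, and at parity there is no remainder.

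These conclusions have limits. The content royalty rate is fixed, the content price is common, and no new creators enter. Schemes observe revenues and scores, but not unit prices or sales before the policy. The markets of Lemma 3 are worst cases, in which every creator's data are essential and the AI makes no sales without compensation. A regulator who knows more can require less, as Propositions 2 and 4 show.

## A Notation

| Symbol | Meaning |
|---|---|
| $\alpha,\ \beta$ | Content royalty rate; flat AI royalty rate |
| $Y_j,\ Y_S,\ Y$ | Content revenue of creator $j$, of contributors, and of all creators |
| $A,\ F,\ K$ | AI revenue; the fund; retained AI revenue $A-F$ |
| $T_j,\ V_j,\ R_j$ | Payment for data; income; net payoff |
| $t,\ \Delta,\ z$ | $q_H+q_L$; $q_H-q_L$; value of the fully trained AI |
| $\lambda$ | $L$'s fraction of the fund |
| $(x)^+$ | $\max\{x,0\}$ |

## B Proofs

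A *profile* is a pure action for each creator. *Full contribution* is the profile in which all participate and contribute. An allowed play exists at all prices because the creators' game is finite. A bound on profit under every profile also bounds expected profit under mixed play.

### B.1 Equilibrium Properties

The following lemma adapts Lemma B.6(b) of Luo et al.

**Lemma B.1 (Play when all data are needed).** *Suppose that, at given prices, AI revenue is zero except under full contribution, and each participant's content revenue is the same under every profile. Let $R_j$ and $T_j$ refer to full contribution. If all $R_j\ge0$, full contribution is allowed. If also some creator has $R_j>0$ and $T_j>0$, it is the only allowed play.*

*Proof.* Under any other profile nobody is paid for data, so creator $j$ earns at most $\max\{R_j-T_j,0\}\le R_j$. Full contribution is therefore a Nash equilibrium without exit, and no profile Pareto dominates it. Under the extra condition the inequality is strict for one creator, so full contribution Pareto dominates every other profile. ∎

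### B.2 Consumer Demand in Hotelling Markets

Let $d=(q_H-z)^+/2$. Since $z\ge t/2>q_L$, we have $d\le\Delta/4$.

**Lemma B.2 (Demand and revenue).** *In a Hotelling market:*

*(a) If both creators contribute and the AI sells, then $u\equiv z-P_{AI}\ge0$, $P+u>(t-1)/2$, $D_j=(q_j-P-u)^+$, and $D_{AI}=1-D_L-D_H$. Moreover, $Y+A\le z-u+d^2$, with equality at $P+u=q_H-d$.*

*(b) If only $k$ contributes, then $D_kD_{AI}=0$. If $A=0$, then $Y\le t^2/8$. Outside case (a), $Y+A<z/2$.*

*(c) If $P_{AI}=z$ and $P>(t-1)/2$, the AI sells exactly when both contribute, and each participant sells $(q_j-P)^+$ under every profile. Thus Lemma B.1 applies.*

*(d) Without AI, at every price there is a pure Nash equilibrium in which no indifferent creator exits.*

*Proof.* Apart from the two bounds on $Y+A$, these statements are Lemmas B.3, B.4, B.5, B.6(a), and B.1(a) of Luo et al. None depends on payments for data.

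In case (a), $Y+A=z-u+(P+u-z)(D_L+D_H)$. The last term is positive only if $P+u>z>q_L$. It then equals $(P+u-z)(q_H-P-u)^+\le d^2$. Substitution gives the equality case.

Outside case (a), if $A=0$ then $Y\le t^2/8<z/2$. If $A>0$, exactly one creator contributes. Let $j$ be the other. Lemma B.4 of Luo et al. gives $Y\le q_j^2/4$ and $A\le(z-q_j/2)^2/4$. Since $q_j<1$ and $0<z-q_j/2<2$, the sum is below $q_j/4+(z-q_j/2)/2=z/2$. ∎

Lemma 1 gives $\phi q_L=\alpha P^{NC}(q_L-P^{NC})$, and hence

$$
\phi\le\frac{\alpha q_L}{4},\qquad R_H^{NC}>\phi\Delta,\qquad R_H^{NC}>\frac{\alpha\Delta(3q_H+q_L)}{16}. \tag{B.1}
$$

The second inequality uses $P^{NC}>q_L/2$. The third uses $P^{NC}\ge t/4$ and $t^2-q_L(3q_H+q_L)=q_H\Delta>0$.

### B.3 Proof of Proposition 1

*Step 1 (A reduced problem).* Consider full contribution at $P_{AI}=z$ and $P>(t-1)/2$. The smallest fund that covers both creators' costs, and the resulting profit, are

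$$
X(P)=\max\Bigl\{0,\ \frac{\phi q_L-\alpha Y_L}{\lambda},\ \frac{\phi q_H-\alpha Y_H}{1-\lambda}\Bigr\},\qquad \Pi(P)=(1-\alpha)Y+A-X(P).
$$

Thus $\Pi$ is the minimum of three functions of the form $\omega_LY_L+\omega_HY_H+A-\text{constant}$, with positive weights. Each of $2$, $1/\lambda$, and $1/(1-\lambda)$ is at most $t/q_L$, so

$$
\omega_L+\omega_H\le2(1-\alpha)+\alpha t/q_L\le t/q_L.
$$

For $P\le q_L$, each of the three functions has derivative

$$
\omega_L(q_L-2P)+\omega_H(q_H-2P)+2z\ \ge\ t-(\omega_L+\omega_H)q_L+\omega_H\Delta>0.
$$

Also, $\Pi$ is continuous, and constant for $P\ge q_H$. It therefore attains a maximum $\Pi^*$, and every maximizer satisfies $P\ge q_L$.

By (B.1), $X\le2\phi q_H\le\alpha q_Lq_H/2$. Hence

$$
\Pi^*\ge\Pi(q_H)>z-\alpha q_L/2>z/2. \tag{B.2}
$$

For $P\ge q_L$ we have $X>0$ and $A\ge z(1-\Delta)>q_Hq_L/2>X$. The rate $X/A$ thus lies in $(0,1)$.

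*Step 2 (No allowed play yields more).* By Lemma B.2(b) and (B.2), every profile outside case (a) yields less than $\Pi^*$. In case (a) with $u\ge q_L/2$, profit is at most

$$
(1-\alpha)(Y+A)+\alpha A\le z-u+(1-\alpha)d^2<z-\alpha q_L/2,
$$

because $d^2<\Delta/16<q_L/2$. So every play at $P_{AI}\le z-q_L/2$ yields less than $\Pi^*$.

If $P_{AI}>z-q_L/2$, the AI sells only under full contribution. The equilibrium of Lemma B.2(d), with nobody contributing, is then still a Nash equilibrium in which no indifferent creator exits. Allowed play is therefore pure.

Suppose this play falls under case (a). Raising both prices by $u$ preserves demands and weakly raises both net payoffs. The new fund is thus at least $X(P+u)$. The change also raises profit, strictly if $u>0$ and profit is positive. Hence profit is at most $\Pi(P+u)\le\Pi^*$. It equals $\Pi^*$ only if $u=0$, $P$ maximizes $\Pi$, and $\beta A=X(P)$.

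*Step 3 (Equilibrium).* At such a choice, full contribution is allowed by Lemma B.1, so an equilibrium exists. At a slightly higher rate it is the only allowed play. The platform can therefore secure profit arbitrarily close to $\Pi^*$, and every equilibrium has the form found in Step 2.

In particular, $\beta>0$ and $P\ge q_L>P^{NC}$. When $P_{AI}=z$, consumer surplus is $\frac12\sum_j[(q_j-P)^+]^2$. This proves part 2.

*Step 4 (Payoffs).* Let $\bar P=q_H-d>q_L$. Content revenue at this price is

$$
\bar Y=\frac{(q_H^2-z^2)^+}{4}\le\frac{\Delta(3q_H+q_L)}{16}.
$$

Let $\bar R=\alpha\bar Y+X(\bar P)-\phi t$ be creators' total net payoff at $\bar P$ with the smallest fund. Since $X(\bar P)>0$, one creator breaks even.

- If $L$ does, then $X(\bar P)=\phi q_L/\lambda\le\phi t$, so $\bar R\le\alpha\bar Y$.
- If $H$ does, then $\lambda X(\bar P)\le(1-\lambda)X(\bar P)\le\phi q_H$, so $\bar R=\lambda X(\bar P)-\phi q_L\le\phi\Delta$.

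In both cases (B.1) gives $\bar R<R_H^{NC}$.

Both in equilibrium and under NC, Lemma B.2(a) bounds $\pi+R_L+R_H$ by $z+d^2-\phi t=\Pi(\bar P)+\bar R$. Since $\Pi^*\ge\Pi(\bar P)$, the equilibrium has $R_L+R_H\le\bar R<R_H^{NC}$. As $R_L\ge0$, part 3 follows. The same bound gives $\pi^{NC}\le\Pi(\bar P)+\bar R-R_H^{NC}<\Pi^*$, which is part 1.

*Step 5 (Full extraction).* If $\lambda=q_L/t$, then for $P\ge q_L$ we have $X(P)=\phi t$ and

$$
\Pi(P)=z-\phi t+\bigl[(1-\alpha)P-z\bigr](q_H-P)^+.
$$

If $z\ge(1-\alpha)q_H$, the maximizers are exactly the prices $P\ge q_H$. All consumers then buy AI content at its value, and creator $j$ receives $\phi q_j$. ∎

### B.4 Proof of Proposition 2

*Step 1 (Play is pure).* Consider a sole contributor. If the AI sells, she has no sales by Lemma B.2(b), so she has no income and a negative net payoff. If it does not sell, she earns what she would without contributing. An untrained AI takes no sales from creators. The equilibrium of Lemma B.2(d), with nobody contributing, therefore remains a Nash equilibrium in which no indifferent creator exits. Hence allowed play is pure, and it generates AI revenue only under full contribution.

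*Step 2 (Prices).* Under full contribution at $P_{AI}=z$ and a positive price $P\in((t-1)/2,q_L]$,

$$
Y=P(t-2P),\qquad A=z(1-t+2P),\qquad V_j(P)=\frac{q_j-P}{t-2P}(\alpha Y+\beta A).
$$

Profit is $\pi(P)=(1-\alpha)Y+(1-\beta)A$. Let

$$
I=\{P\in[t/4,q_L]:V_L(P)\ge\phi q_L\}.
$$

This compact set excludes $q_L$. It contains $t/4$ because $\phi\le\phi^B$. It contains prices above $P^{NC}$ because $V_L(P^{NC})>\phi q_L$. On $I$,

$$
V_H(P)\ge\phi q_L\,\frac{q_H-P}{q_L-P}>\phi q_H, \tag{B.3}
$$

so full contribution is the only allowed play by Lemma B.1.

An outcome without AI revenue yields at most $(1-\alpha)t^2/8<\pi(t/4)$. In an allowed play with AI revenue, $L$ must sell at a positive price to cover her cost, so $P+u<q_L$. Raising both prices by $u$ preserves sales shares and raises $V_L$ and profit, strictly if $u>0$. Then either $P+u\in I$, or $P+u<t/4$ and $\pi(P+u)<\pi(t/4)$. The equilibrium prices are therefore exactly the pairs $(P,z)$ with $P$ maximizing $\pi$ on $I$. In particular, $R_L\ge0=R_L^{NC}$.

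*Step 3 ($H$ gains).* If $\beta\le\alpha$, then $\pi'(P)\ge(1-\alpha)(2t-4P)>0$, so the platform sets $P>P^{NC}$. The middle expression in (B.3) strictly increases in $P$ and equals $V_H^{NC}$ at $P^{NC}$. Hence $V_H>V_H^{NC}$.

If $\beta>\alpha$, note that $H$'s sales share is at least $q_H/t$. Also, $Y+A$ increases on $[t/4,q_L]$ and is at least $t(4-t)/8$ at $t/4$. Thus

$$
V_H\ge\frac{\alpha q_H(4-t)}{8}>\frac{\alpha q_H^2}{4}\ge V_H^{NC}.\qquad∎
$$

### B.5 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let the platform charge the given content price and set $P_{AI}$ above all valuations. Then $A=F=0$. A creator's sales weakly rise when rivals exit, so she covers her cost whatever they do. Every allowed play therefore has full participation and yields $(1-\alpha)Y^0$. Removing the AI from a baseline weakly raises each creator's sales, so the price $P^{NC}$ qualifies, with $Y^0\ge Y^{NC}$. ∎

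*Proof of Lemma 3.*

*Step 1 (The market).* Choose $p>b$ so large that $Y_j/p<b_j/b$ for every $j$. Give creator $j$ her own audience of mass $b_j/b$, made up of two groups.

- A mass $Y_j/p$ of *loyal* consumers value her content at $p$.
- The rest are *switchers*. They value her content at $b$, and AI trained on all creators at $\zeta=A/(1-y/p)$.

All other valuations equal $-1$. Switchers have total mass $1-y/p$, and $\zeta>0$ because $A\ge T_k>0$. Set $c_k=\alpha b_k$, and $c_j=\alpha\min\{Y_j,b_j\}$ for $j\ne k$.

Total content revenue is at most $P$ when $P\le b$, and at most $y<b$ when $P>b$. It is thus at most $b$, with equality only if $P=b$ and all consumers buy from creators.

*Step 2 (No compensation).* Since $Y_k<b_k$, creator $k$ covers her cost only if $P=b$ and her whole audience buys from her.

If $P\ne b$, she exits in every Nash equilibrium. The AI then sells nothing, and profit is below $(1-\alpha)b$.

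If $P=b$ and $P_{AI}<\zeta$, full participation sends all switchers to the AI, so it is not an equilibrium. The profile in which only $k$ exits is an equilibrium, and she strictly prefers exit there. Allowed play is therefore pure and involves some exit. Profit is again below $(1-\alpha)b$.

If $P=b$ and $P_{AI}\ge\zeta$, each participant sells to her whole audience under every profile and covers her cost. All participate, and profit is $(1-\alpha)b$. These are therefore the equilibrium prices. Consumer surplus is $(y/p)(p-b)$, which proves (a).

*Step 3 (Profit bound under the scheme).* Consider any prices and profile, with revenues $Y'$ and $A'$. If $A'=0$, profit is at most $(1-\alpha)b<(1-\alpha)B$.

If $A'>0$, all creators contribute and $P_{AI}\le\zeta$. All switchers then face the same utilities, so all buy AI content. Hence $Y'\le y$ and $A'\le A$. By Assumption 1,

$$
\pi\le(1-\alpha)y+K(y,A)=(1-\alpha)B.
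$$

If $K$ is strictly increasing in $A$, equality requires $Y'=y$ and $A'=A$. Revenues from loyal consumers are proportional to $(Y_j)_j$, so the statement is then the given one.

*Step 4 (The bound is attained).* At prices $(p,\zeta)$, each participant has content revenue $Y_j$ under every profile. AI revenue is $A$ under full contribution and zero otherwise. Under full contribution all net payoffs are nonnegative, and (1) gives $T_k>0$ and $R_k>0$. By Lemma B.1 this is the only allowed play. It yields $(1-\alpha)B$, and every consumer pays her valuation. This proves (b). ∎

### B.6 Proofs of Proposition 3 and Corollary 1

*Step 1 (Sufficiency).* Condition (2) is equivalent to $F\ge\alpha K/(1-\alpha)$. Under every profile it gives

$$
\sum_jV_j=\alpha Y+F\ge\frac{\alpha}{1-\alpha}\,\pi. \tag{B.4}
$$

By Lemma 2, expected total income is at least $\alpha Y^{NC}$. Total costs cannot exceed their baseline level, where everyone participates. The scheme is thus collectively safe.

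Under (3), whenever $Y>0$, each contributor has

$$
V_j\ge\frac{Y_j}{Y}\cdot\frac{\alpha}{1-\alpha}\,\pi.
$$

This is immediate if $Y_j=0$ and follows from $Y_S\le Y$ otherwise. If she keeps her share, taking expectations and applying Lemma 2 gives her an income of at least $\alpha Y_j^{NC}$. The scheme is thus share-safe.

*Step 2 (A small fund violates both notions).* Suppose $0<F(y,A)<\alpha A$ at some $y>0$. Take a statement with three contributors, each with $Y_j=y/3$. Let $k$ receive a largest payment and $i\ne k$ a smallest, so that $T_k>0$ and $T_i\le F/3$. Since

$$
B-\Bigl(y+\frac F\alpha\Bigr)=\frac{\alpha A-F}{\alpha(1-\alpha)}>0,
$$

we can choose $b\in(y+F/\alpha,B)$. Set $b_i=b/3$ and $b_k=y/3+\varepsilon$, where $0<\varepsilon<\min\{T_k/\alpha,b/3\}$. Assign the positive remainder of $b$ to the third creator. Then (1) holds.

In the market of Lemma 3, all creators participate in both regimes. Their total income falls from $\alpha b$ to $\alpha y+F$. Creator $i$ keeps her share of one third, but her income falls from $\alpha b/3$ to at most $(\alpha y+F)/3$. The scheme is neither collectively safe nor share-safe.

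*Step 3 (Necessity of (2)).* Suppose the scheme is safe in either sense. By Step 2, the continuous function $F/A$ maps the connected set $(0,\infty)^2$ into $\{0\}\cup[\alpha,1]$. By Assumption 1 and continuity, it is not identically zero there. It is therefore at least $\alpha$ throughout, and (2) extends to the boundary by continuity. This proves part 1 and the last sentence of the proposition.

*Step 4 (Necessity of (3)).* Suppose the scheme is share-safe, so that (2) holds, but (3) fails for contributor $i$ at some statement. Write $y=Y_S$, $s_j=Y_j/y$, and $V_j=\alpha Y_j+T_j$.

The failure says that $V_i<\alpha s_iB$. It also forces $s_i>0$ and $K>0$, so $B>y$. By (2), $\sum_jV_j\ge\alpha B$. Hence some $k\ne i$ has $V_k>\alpha s_kB$, and the number $n$ of contributors is at least two.

Choose $b\in(y,B)$ with $\alpha s_ib>V_i$, and set

$$
b_i=(1-\varepsilon)s_ib,\qquad b_j=(1-\varepsilon)s_jb+\frac{\varepsilon b}{n-1}\quad(j\ne i).
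$$

These numbers are positive and sum to $b$. For small $\varepsilon>0$ we have $(1-\varepsilon)b>y$, which gives $b_k>Y_k$. We also have $\alpha b_k<V_k$ and $\alpha b_i>V_i$. Thus (1) holds.

In the market of Lemma 3, creator $i$'s share rises from $(1-\varepsilon)s_i$ to $s_i$, while her income falls from $\alpha b_i$ to $V_i$. This contradicts share-safety. ∎

*Proof of Corollary 1.* Part 1 follows from (B.4) and Lemma 2, applied to the equilibrium price without AI. Part 2 is (3) with $K=(1-\beta)A$ and $F=\beta A$.

For part 3, pick $y>0$ and $A$ with $K(y,A)>0$. Take $n\ge2$ contributors with scores $1/n$, where $n$ is so large that $A/n<\alpha K/(1-\alpha)$. Some contributor $i$ receives at most $A/n$, however $y$ is distributed. Condition (3) fails when $Y_i=y$.

Steps 2–4 then give a market in which share-safety fails, and equal scores can be used in Step 2 as well. In that market every consumer's valuation of AI is symmetric in the creators, so equal scores are the exact Shapley shares. ∎

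### B.7 Proof of Proposition 4

Since $\beta<\alpha$, every profile satisfies

$$
\sum_jV_j=\alpha Y+\beta A\ge\frac{\beta}{1-\beta}\,\pi. \tag{B.5}
$$

*Step 1 (All markets).* Lemma 2 and (B.5) give the lower bound. For tightness, apply Lemma 3 to two contributors with $y=0$ and $A=1$. Let $k$ receive a positive payment, take $b_k$ small, and let $b$ increase to $B=(1-\beta)/(1-\alpha)$. The income ratio $\beta/(\alpha b)$ converges to the stated value.

*Step 2 (Hotelling markets, $\beta\ge\alpha/2$).* Under full contribution at prices $(q_H,z)$, each creator receives

$$
\frac{\beta z}{2}\ge\frac{\alpha t}{8}>\frac{\alpha t}{16}\,q_H\Bigl(3-\frac{q_H}{q_L}\Bigr)=\phi^Bq_H.
$$

By Lemma B.1, the platform can secure $(1-\beta)z$. By (B.5), total income in any equilibrium is at least $\beta z\ge\alpha t/4>\alpha t^2/8\ge\alpha Y^{NC}$. Total costs do not rise, so total net payoff does not fall.

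*Step 3 (Hotelling markets, $\beta<\alpha/2$).* As both qualities tend to one, $\phi^B\to\alpha/4$. Choose admissible qualities with $\phi^B>\beta/2$, and set $q^{\mathrm{base}}=\Delta/2$, so that $z=q_H$ and $d=0$. At $\phi=\beta/2$, (B.1) gives

$$
\alpha Y^{NC}=\phi t+R_H^{NC}>2\phi q_H=\beta z.
$$

By continuity, a slightly smaller $\phi$ satisfies $2\phi q_H<\beta z<\alpha Y^{NC}$.

At this $\phi$, Lemma B.1 shows that the prices $(q_H,z)$ yield $(1-\beta)z$. By Lemma B.2, every profile at any prices yields

$$
\pi=(1-\beta)(Y+A)-(\alpha-\beta)Y\le(1-\beta)z,
$$

with equality only under full contribution with $Y=0$ and $A=z$. An equilibrium therefore exists, and in every equilibrium both creators participate and share the income $\beta z<\alpha Y^{NC}$. ∎

### B.8 Proof of Proposition 5

*Step 1 (Consumers).* On $(0,\infty)^2$, the continuous function $F/A$ is neither identically zero nor identically one. It thus takes a value in $(0,1)$ at some $(y,A)$. Take two contributors with $Y_j=y/2$, and let $k$ receive a positive payment. Then (1) holds with $b_j=b/2$ for $b$ slightly above $y$.

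In the market of Lemma 3, each creator loses her switchers to the AI, and consumer surplus falls from a positive value to zero.

*Step 2 (Creators).* If the scheme is not collectively safe, some creator loses by definition. Otherwise (2) holds. Since $K$ is nondecreasing in $y$, we can choose $(y,A)$ with $K(y,A)>0$ and $y>3A/\alpha$.

Take three contributors with $Y_j=y/3$. Let $k$ receive a positive payment, and let $i\ne k$. Fix $b\in(y,B)$. Set $b_k=y/3+\varepsilon$ and $b_i=b-y/3-2\varepsilon$, and assign $\varepsilon$ to the third creator. For small $\varepsilon>0$, condition (1) holds and $b_i>2y/3$. In the market of Lemma 3,

$$
V_i\le\frac{\alpha y}{3}+A<\frac{2\alpha y}{3}<\alpha b_i=V_i^{NC}.
$$

Creator $i$ participates in both regimes, so her net payoff falls. ∎
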